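# A short convergence proof for multiple step-size gradient methods with an Armijo-tested step

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ivanov, Stanimirović, Milovanović, Djordjević and Brajević gave a decrease estimate and a linear convergence theorem for modified and hybrid gradient-descent methods. Both results are derived here, with the original constants and for all the methods at once, from one integration and one completed square. The objective is uniformly convex, its gradient is Lipschitz continuous on the initial level set, and the acceleration parameters are positive and bounded above. As in the original proofs, the Armijo test is imposed on the step actually taken. Two scalar examples show that the theorem fails if the step is enlarged after the test. The estimate for strictly convex quadratics follows under the restrictions used in its original proof.

**KEYWORDS** Unconstrained optimization; gradient-descent methods; backtracking; linear convergence

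**2010 MATHEMATICS SUBJECT CLASSIFICATIONS** 65K05; 90C30

## 1. Introduction and overview of related results

This paper concerns gradient methods for the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable and uniformly convex. We write $g=\nabla f$ and $g_k=g(x_k)$.

A line search method has the form $x_{k+1}=x_k+t_kd_k$. Given $0<\sigma<1/2$ and $0<\beta<1$, backtracking takes for $t_k$ the first of the numbers $1,\beta,\beta^2,\dots$ that passes the Armijo test [2]

$$f(x_k+td_k)\le f(x_k)+\sigma t\,g_k^Td_k. \tag{2}$$

Several methods rescale the gradient by an acceleration parameter $\gamma_k>0$:

$$x_{k+1}=x_k-\gamma_k^{-1}t_kg_k. \tag{3}$$

The choice $\gamma_k=1$ is gradient descent (*GD*). Andrei's *AGD* method [1] obtains $\theta_k=\gamma_k^{-1}$ from a difference of gradients. The *SM* method of Stanimirović and Miladinović [12] obtains $\gamma_k$ from a Taylor model. The whole class (3) is called *IGD*.

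Ivanov et al. [5] studied two transformations of (3). *Modification*, marked by the prefix *M*, replaces $t_k$ by $t_k+t_k^2-t_k^3$. *Hybridization*, marked by *H*, multiplies the step by $1+\alpha_k$, where $\alpha_k\ge0$. The latter comes from Khan's Picard–Mann process [7] and was applied to *SM* in [9].

The main result of [5] consists of its Theorems 4.1–4.4 and Corollary 4.1. It says that, for uniformly convex $f$ with a Lipschitz gradient and bounded $\gamma_k$, each transformed method lowers $f$ by an explicit multiple of $\|g_k\|^2$ and converges at least linearly. The proof quotes a step-size bound from [1,11] and treats two cases for each transformation. For the passage from decrease to convergence it refers to [12, Theorem 4.1].

The shortest related argument known to us is the analysis of plain *GD* by Boyd and Vandenberghe [3, Sections 9.1.2 and 9.3.1]. It assumes two-sided Hessian bounds and a direction that stays fixed during the search. We follow the same classical plan, which combines a lower bound on the step with Polyak's gradient inequality [10] (see also [6]). Completing a square is a standard way to obtain that inequality. The use of the first crossing of the Armijo line is borrowed from the existence proof for Wolfe steps [8, Lemma 3.1]. Step-size bounds for another search with a variable reduction factor appear in [4]. We claim none of these tools as new.

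The contributions are as follows.

1. All the methods are reduced to one search. The polynomial $t+t^2-t^3$ enters the main proof only through the bounds $t\le t+t^2-t^3\le2t$.
2. The theorem is proved with its original constants. The proof needs no Hessian, no quoted lemma and no division into methods or cases.
3. The requirement that the final step pass the test, which the proofs in [5] use, is shown to be indispensable.

Section 2 gives the common form of the methods, and Section 3 contains the proof. The examples are in Section 4, and Section 5 compares the argument with the earlier ones.

## 2. A common form of the modified and hybrid methods

At iteration $k$, let a number $c_k>0$ and a function $w_k:(0,1]\to[1,2]$ be given. It does not matter how they are chosen.

---

**Algorithm 2.1** One gradient step with a bounded multiplier.

**Require:** $x_k$, $c_k$, $w_k$, $0<\sigma<1/2$ and $0<\beta<1$.

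1. Set $t=1$.
2. Set $s=c_k\,t\,w_k(t)$.
3. If $f(x_k-sg_k)>f(x_k)-\sigma s\|g_k\|^2$, replace $t$ by $\beta t$ and go to Step 2.
4. Return $t_k=t$, $s_k=s$ and $x_{k+1}=x_k-s_kg_k$.

---

Since $1\le1+t-t^2\le2$ on $(0,1]$, the methods of [5] are the instances listed in Table 1.

**Table 1.** Parameters of the methods. The *GD* variants have $\gamma_k=1$, and the *AGD* variants have $\gamma_k=\theta_k^{-1}$.

| Methods | $c_k$ | $w_k(t)$ |
|---|---|---|
| *GD, AGD, IGD, SM* | $1/\gamma_k$ | $1$ |
| *MGD, MAGD, MIGD, MSM* | $1/\gamma_k$ | $1+t-t^2$ |
| *HGD, HAGD, HIGD, HSM* | $(1+\alpha_k)/\gamma_k$ | $1$ |
| *HMGD, HMAGD, HMIGD, HMSM* | $(1+\alpha_k)/\gamma_k$ | $1+t-t^2$ |

**Remark 2.1:** The algorithm listings in [5] do not name the direction passed to the line search, but the proofs do. They apply (2) with the full direction $d_k=(x_{k+1}-x_k)/t_k$; see formulas (52) and (54) and Remark 4.1 there. This is the test in Step 3, and we use the names in Table 1 in this sense.

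For the modified methods, $d_k$ itself contains $t_k$. One may update the factor $1+t-t^2$ at every trial, as in Table 1. Alternatively, one may require $t_k$ to be the result of backtracking along the final, fixed direction $d_k$. The second reading is also covered, by the constant function $w_k\equiv1+t_k-t_k^2$.

## 3. Convergence analysis

We make two assumptions on the continuously differentiable function $f$.

**(A₁)** It is uniformly convex: for some $m>0$,

$$f(y)\ge f(x)+g(x)^T(y-x)+\frac m2\|y-x\|^2\qquad\text{for all }x,y\in\mathbb R^n.$$

**(A₂)** Its gradient is Lipschitz continuous, with constant $L>0$, on $B_0=\{x: f(x)\le f(x_0)\}$.

Both are contained in the hypotheses of [5]. By (A₁), $f$ is coercive and strictly convex, so it has a unique minimizer $x^*$. Put $e_k=f(x_k)-f(x^*)$. We assume $x_0\ne x^*$, since otherwise the sequence is constant.

**Theorem 3.1:** *Let (A₁) and (A₂) hold. Then every search in Algorithm 2.1 terminates, and*

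$$f(x_k)-f(x_{k+1})\ge\mu_k\|g_k\|^2,\qquad \mu_k=\sigma\min\Big\{c_k,\ \frac{\beta(1-\sigma)}L\Big\}. \tag{4}$$

*If also $\inf_kc_k>0$, put $\mu=\inf_k\mu_k$ and $q=1-2m\mu$. Then $0\le q<1$ and*

$$e_{k+1}\le qe_k,\qquad \frac{m^2}4\|x_k-x^*\|^2\le\|g_k\|^2\le\frac{e_0}{\mu}\,q^k. \tag{5}$$

**Proof:** *Decrease.* Suppose inductively that $x_k\in B_0$. If $g_k=0$, the first trial is accepted and (4) is trivial, so let $g_k\neq0$. A step $s$ is rejected exactly when $p(s)>0$, where

$$p(u)=f(x_k-ug_k)-f(x_k)+\sigma u\|g_k\|^2.$$

Consider a rejected step $s=c_ktw_k(t)$. Since $p(0)=0$ and $p'(0)<0$, the function $p$ has a least positive zero $r<s$. For $0\le u\le r$ we have $p(u)\le0$, so $x_k-ug_k\in B_0$, and (A₂) gives

$$p'(u)=\big(g_k-g(x_k-ug_k)\big)^Tg_k-(1-\sigma)\|g_k\|^2\le\big(Lu-(1-\sigma)\big)\|g_k\|^2.$$

Integration over $[0,r]$ yields $0\le Lr/2-(1-\sigma)$. As $r<s\le2c_kt$, every rejected $t$ satisfies $c_kt>(1-\sigma)/L$. Hence the search terminates. Moreover, the inequality

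$$c_kt\ge\min\Big\{c_k,\ \frac{\beta(1-\sigma)}L\Big\} \tag{6}$$

holds at $t=1$ and after every replacement of $t$ by $\beta t$. The accepted step lowers $f$ by at least $\sigma s_k\|g_k\|^2\ge\sigma c_kt_k\|g_k\|^2$. This proves (4) and shows that $x_{k+1}\in B_0$.

*Rate.* Put $z=x_k-x^*$. Assumption (A₁), with $x=x_k$ and $y=x^*$, gives

$$0\le2me_k\le2m\,g_k^Tz-m^2\|z\|^2=\|g_k\|^2-\|g_k-mz\|^2. \tag{7}$$

Thus $2me_k\le\|g_k\|^2$ and $m\|z\|\le\|g_k\|+\|g_k-mz\|\le2\|g_k\|$. By (4),

$$0\le e_{k+1}\le e_k-\mu\|g_k\|^2\le qe_k.$$

Since $e_0>0$ and $\mu>0$, we have $0\le q<1$. The same line gives $\mu\|g_k\|^2\le e_k\le q^ke_0$, which completes (5). ∎

The main result of [5] now follows by substitution.

**Corollary 3.1 ([5, Theorems 4.1–4.4 and Corollary 4.1]):** *Let (A₁) and (A₂) hold, and let $0<\gamma_k\le M$ and $\alpha_k\ge0$. Every method in Table 1, with the line search of Remark 2.1, satisfies*

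$$f(x_k)-f(x_{k+1})\ge\min\Big\{\frac\sigma M,\ \frac{\sigma(1-\sigma)}L\beta\Big\}\|g_k\|^2. \tag{8}$$

*For the hybrid methods, $\sigma/M$ may be replaced by $\sigma(1+\alpha_k)/M$. For every method, $\|g_k\|\to0$, the values $f(x_k)$ converge to $f(x^*)$ Q-linearly, and the iterates converge to $x^*$ R-linearly.*

**Proof:** In Table 1 we have $c_k\ge1/M$, and $c_k\ge(1+\alpha_k)/M$ in the hybrid rows. Apply Theorem 3.1. ∎

These are exactly the constants (50) and (53) of [5]. The uniform positive lower bound on $\gamma_k$ assumed there is not needed.

**Remark 3.1:** For the *AGD* variants there is also an implementation that needs no bound on $\theta_k$. The factor $\theta_k$ is computed from a preliminary search along $-g_k$. If that search returns $\bar t$, then $\bar x=x_k-\bar tg_k\in B_0$ and

$$\theta_k\bar t=\frac{\bar t\,\|g_k\|^2}{(g_k-g(\bar x))^Tg_k}\ge\frac1L.$$

Indeed, the denominator is positive by (A₁) and at most $L\bar t\|g_k\|^2$ by (A₂).

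The step length proposed by Algorithm 2.1 or 3.1 of [5] is at least $\theta_k\bar t$. Take this length as $c_k$, with $w_k\equiv1$. The proposed step is then kept when it passes the test and is shortened otherwise. Theorem 3.1 applies with $\mu=\sigma\beta(1-\sigma)/L$.

We turn to the quadratic function

$$f(x)=\tfrac12x^TAx-b^Tx, \tag{9}$$

where $A$ is symmetric, with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and corresponding orthonormal eigenvectors $v_1,\dots,v_n$. The *MSM* method starts with $\gamma_0=1$ and stops if $g_k=0$. In our notation, its update [5, (29)] is

$$\gamma_{k+1}=2\,\frac{f(x_{k+1})-f(x_k)+s_k\|g_k\|^2}{s_k^2\|g_k\|^2}. \tag{10}$$

**Corollary 3.2 (cf. [5, Theorem 4.5]):** *The MSM method, with the line search of Remark 2.1, converges linearly on every function (9). If $\beta>\sigma$, then for $k\ge1$ and all $i$,*

$$|v_i^Tg_{k+1}|\le\delta\,|v_i^Tg_k|,\qquad\delta=\max\Big\{1-\frac{\sigma\lambda_1}{2\lambda_n},\ \frac{\lambda_n}{\lambda_1}-1\Big\}. \tag{11}$$

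*Here $\delta<1$ when $\lambda_n<2\lambda_1$.*

**Proof:** For (9) we have $f(x_{k+1})-f(x_k)=-s_k\|g_k\|^2+\frac12s_k^2g_k^TAg_k$. Hence (10) gives $\gamma_{k+1}=g_k^TAg_k/\|g_k\|^2\in[\lambda_1,\lambda_n]$. Corollary 3.1 therefore applies with $m=\lambda_1$, $L=\lambda_n$ and $M=\max\{1,\lambda_n\}$.

Now let $k\ge1$ and $\beta>\sigma$. By (6) and the inequality $t+t^2-t^3=1-(1-t)^2(1+t)\le1$,

$$\frac\sigma{2\lambda_n}\le\frac{\beta(1-\sigma)}{\lambda_n}\le\frac{t_k}{\gamma_k}\le s_k\le\frac1{\lambda_1}.$$

Since $v_i^Tg_{k+1}=(1-s_k\lambda_i)v_i^Tg_k$, estimate (11) follows. ∎

The restrictions $\beta>\sigma$ and $k\ge1$ also enter the original proof, through [5, Lemma 4.3]. Convergence itself does not require $\lambda_n<2\lambda_1$.

## 4. Numerical examples

The following exact computations show that Remark 2.1 cannot be dropped. In both, $t_k$ is found by backtracking along $-g_k$, and the step is then enlarged without a further test.

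**Example 4.1:** Let $f(x)=1.2x^2$, $x_0\ne0$ and $\gamma_k=1$. Take $\sigma=10^{-4}$, $\beta=0.8$ and $\alpha_k=0.1$, the values used in the experiments of [5]. The test reads $2.4t\le2(1-\sigma)$, so $t_k=0.8$ for all $k$. Table 2 shows that all three enlarged iterations diverge.

**Table 2.** Untested enlargements in Example 4.1.

| Enlargement | Step length | $x_{k+1}/x_k$ |
|---|---|---|
| Modification | $0.928$ | $-1.2272$ |
| Hybridization | $0.88$ | $-1.112$ |
| Both | $1.0208$ | $-1.44992$ |

**Example 4.2:** This example adapts the familiar two-cycle of the undamped Newton method. Let $h$ be a smooth, odd, nondecreasing function equal to $1$ on $[1/2,\infty)$, and let $f'(x)=(x+h(x))/4$. Then $f''$ is bounded and at least $1/4$, so (A₁) and (A₂) hold.

At $x_0=1$ we have $g_0=1/2$. The trial $t=1$ is accepted, because $f(1)-f(1/2)=7/32>\sigma/4$. Since $f'(1/2)=3/8$, Andrei's factor is $\theta_0=4$. The untested *MAGD* step therefore gives $x_1=1-4\cdot\frac12=-1$. By symmetry $x_k=(-1)^k$ for all $k$, although $\theta_k$ is constant.

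## 5. Conclusion

The convergence theorem of [5] has been proved with its original constants, under (A₁), (A₂), an upper bound on $\gamma_k$ and the line search used in the original proofs. One argument replaces the separate treatments of the transformations, the quoted step-size bound and the appeal to [12]. This is possible because every step up to $2(1-\sigma)/L$ passes the Armijo test, while the constants of [5] require only half of that range. The spare factor $2$ absorbs any multiplier with values in $[1,2]$.

For plain *GD*, the proof is a streamlined form of the classical one [3] and rests on the same mechanism. Integrating only up to the first zero of $p$ removes the Hessian bounds, and it makes a separate check that trial segments stay in the level set unnecessary. The single line (7) replaces the separate derivations of the bounds on the optimality gap and on the distance to the minimizer.

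For steps enlarged after the test, Section 4 shows that the general theorem is false. We have not determined whether the particular update (10) restores convergence of the untested *MSM* iteration on all functions satisfying (A₁) and (A₂).
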